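# Critical Points of Simple Neural Networks Are Best Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that is too narrow to represent its target cannot reach zero loss, so one asks how close its critical points come to the optimal error. We show that for broad classes of one dimensional problems they attain it exactly. For the activation ReLU$^k$ with any $k\ge1$, and any smooth target with $f^{(k+1)}>0$, the $L_2$ loss has exactly one critical point with $m$ effective neurons once $m$ is large, and this point is the global minimizer. No resolution assumption is needed. If the data density and the bias density of the target are log-concave, the same holds for every $m$, and also for sigmoid, tanh and softplus networks with trained biases and outer weights. In both cases, a gradient flow with neuron-wise learning rates converges to the minimizer from every initialization with positive outer weights and distinct admissible biases. In particular, the uniqueness theorems for best $L_2$ approximation by piecewise linear free knot splines hold for splines of every order.

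## 1 Introduction

We fit a target $f$ on an interval by a shallow network $f_\theta$ with $m$ neurons, using the continuous least squares loss. The target is not a finite network, so the problem is under-parametrized at every width.

**Landscape Analysis** Precise descriptions of the landscape mostly concern targets that the network can represent (Cheridito et al., 2022; Zimmermann et al., 2026). For other targets, Welper (2024) shows that critical points of one dimensional ReLU networks equidistribute their breakpoints. They attain the adaptive error bound $m^{-2}\|f''\|_{L_{2/5}}$, up to a constant, where $f$ is convex or concave and sufficiently resolved. That proof uses test functions supported on two neighbouring cells, which are special to ReLU. Welper (2026) treats other activations and dimensions, but for a modified loss on weight distributions. We ask for more than an error bound:

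(Q1) When is every critical point a best approximation for the number of neurons it uses?

**Free Knot Splines** Barrow et al. (1978) prove that a smooth function with $f''>0$ has a unique best piecewise linear $L_2$ approximation if $\log f''$ is concave or the number of knots is large. Chow (1982) extends this to discontinuous piecewise polynomials. In both settings the optimality conditions couple only neighbouring knots. For splines of higher order they couple all knots. There, uniqueness is classical for constant $f^{(k+1)}$ (Zhensykbaev, 1981), and we know of no corresponding theorem for general targets.

**Training** Mean field results identify the limit of gradient flow as a global minimizer, at infinite width and provided that the limit exists (Chizat & Bach, 2018; Petit et al., 2026). At finite width, neurons may also merge, vanish or leave the data.

(Q2) Can training reach the best network of a given finite width?

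**New Contributions**

1. Theorem 3.1 answers (Q1) for ReLU$^k$, smooth targets with $f^{(k+1)}>0$, and all large widths.
2. Theorem 3.2 answers it for all widths and a class of totally positive activations, if data and target are log-concave.
3. Theorem 3.3 answers (Q2) in both situations.

**Origin of the Methods** Diagonal dominance from log-concavity goes back to Fleischer (1964) and Barrow et al. (1978). Total positivity is a classical tool in optimal quadrature, see Karvonen et al. (2019), and Logarajah et al. (2026) apply it to over-parametrized kernel discrepancies. Lemma A.1(c) is a version of an inequality of Skandera (2004). We also use an identity of Bol (1949) and the average Lyapunov functions of Hofbauer (1981).

**Notations** We write $\sigma_t=\sigma(\cdot-t)$ and $\dot\sigma_t=\partial_t\sigma_t$. The symbols $\wedge,\vee$ denote componentwise minimum and maximum. Constants $c,C>0$ may change between occurrences.

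## 2 Approximation by Splines

Let $n=k+1$. Networks with $m$ ReLU$^k$ neurons and a polynomial part of degree $k$ are the splines of order $n$ with at most $m$ simple knots. Splines with multiple knots are limits of them. The best error $e_m(f)$ in $L_2(0,1)$ satisfies

$$e_m(f)\le C_k\,m^{-n}\|f^{(n)}\|_{L_1},\qquad \lim_{m\to\infty}m^ne_m(f)=\Big(\frac{|\mathsf B_{2n}|}{(2n)!}\Big)^{1/2}\|f^{(n)}\|_{L_{2/(2n+1)}}. \tag{1}$$

The bound is in DeVore & Lorentz (1993, Chapter 12). The limit, for $f\in C^n[0,1]$ and with the Bernoulli number $\mathsf B_{2n}$, is due to Barrow & Smith (1978).

Linear methods cannot match this rate, even on the class $\mathcal K$ of functions whose $n$-th derivative is a log-concave probability density. Indeed, the closure of $\mathcal K$ contains every $(\cdot-t)_+^k/k!$. The singular values of $n$-fold integration are $s_j\sim j^{-n}$. Hence every $m$-dimensional space $V$ satisfies

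$$\sup_{f\in\mathcal K}\operatorname{dist}(f,V)^2\ge\int_0^1\operatorname{dist}\big((\cdot-t)_+^k/k!,V\big)^2dt\ge\sum_{j>m}s_j^2\ge c\,m^{-2n+1}. \tag{2}$$

## 3 Main Results

**Setup** Let $D=(0,1)$. The data density $\rho$ is positive on $D$ and continuous on $\bar D$, and $\langle u,v\rangle=\int_Duv\rho$. We consider two types of activation, each with an order $n$ and a bias range $J$.

- **(R)** $\sigma(x)=x_+^k/k!$ with $k\ge1$. Here $n=k+1$ and $J=D$.
- **(S)** $\sigma$ is real analytic and, for some $n\ge0$, $g=\sigma^{(n)}$ is a Pólya frequency function. This means that $g$ is nonzero and integrable, and that $\det[g(x_i-t_j)]\ge0$ for all increasing tuples $x,t$. Here $J=\mathbb R$.

The Gaussian and logistic densities are Pólya frequency functions (Karlin, 1968). Thus (S) contains the Gaussian ($n=0$), sigmoid, tanh and erf ($n=1$), and softplus ($n=2$).

With $\mathbb P$ the polynomials of degree less than $n$, the network and loss are

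$$f_\theta=p+\sum_{i=1}^mw_i\sigma_{b_i},\quad p\in\mathbb P,\qquad \ell(\theta)=\tfrac12\|f-f_\theta\|^2 .$$

The weights may have either sign. Throughout, the target is

$$f=p_f+\int\sigma_t\,\nu(t)\,dt,\qquad p_f\in\mathbb P,$$

where $\nu$ is bounded, positive on a bounded open interval $E\subseteq J$, and zero elsewhere. In case (R), $\nu=f^{(n)}$ on $D$.

**Cleanup** We merge neurons with equal biases, delete those with zero weight, and absorb those with bias outside $J$ into $p$. This preserves both $f_\theta$ and criticality. The result is a *cleaned critical point*, with $b_1<\dots<b_m$ in $J$ and all $w_i\ne0$.

We call the width $m$ *benign* if the following hold.

1. There is exactly one cleaned critical point $\theta_m$ of width $m$.
2. Its weights are positive and its Hessian is positive definite.
3. $f_{\theta_m}$ is the unique best approximation of $f$ by networks with $m$ neurons. In case (R), it is also the unique best spline with at most $m$ knots, counted with multiplicity.

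**Critical Points**

**Theorem 3.1.** *In case (R), let $\rho=1$, $f\in C^{k+3}(\bar D)$ and $f^{(k+1)}>0$ on $\bar D$. Then there is $m_0$ such that every width $m\ge m_0$ is benign.*

**Theorem 3.2.** *In case (R) or (S), let $\rho$ and $\nu$ be log-concave. Then every width $m\ge1$ is benign.*

**Training** We keep $p$ at its least squares optimum and use the conic particle flow of Chizat (2022):

$$\frac{dw_i}{d\tau}=-w_i\,\partial_{w_i}\ell,\qquad \frac{db_i}{d\tau}=-\frac{\eta(b_i)}{w_i}\,\partial_{b_i}\ell. \tag{3}$$

The biases start in an interval $I=(\alpha,\beta)$. In case (R), $I=D$ and $\eta=1$. In case (S), $I$ is any bounded interval containing $E$, and $\eta(b)=(b-\alpha)(\beta-b)$.

**Theorem 3.3.** *Assume the hypotheses of Theorem 3.1 with $m\ge m_0$, or those of Theorem 3.2. For all initial weights $w_i>0$ and initial biases $b_1<\dots<b_m$ in $I$, the flow (3) converges to $\theta_m$, eventually at an exponential rate.*

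**Discussion** *Approximation:* In Theorem 3.1, critical points satisfy the limit in (1). For ReLU their error is $(1+o(1))\,m^{-2}\|f''\|_{L_{2/5}}/\sqrt{720}$.

*Nonlinearity:* For $\rho=1$, the trained networks have error at most $C_km^{-n}$ uniformly on $\mathcal K$. By (2), no fixed set of $m$ features achieves this.

*Scope:* The inner weights are fixed to one. Homogeneity makes them redundant in case (R), but in case (S) this is a restriction. We do not treat sign changes of $\nu$ or empirical losses, and we do not bound $m_0$ or the training time.

## 4 Proof Idea

We show that every cleaned critical point is a nondegenerate local minimum, and then count these minima with the flow.

1. *Signs.* The Hessian couples all neurons. After a partial inversion, total positivity gives all couplings the same sign. One positive test vector then certifies positive definiteness.
2. *Log-concave problems.* The test vector comes from translating all biases. The contribution of the data density is controlled by a correlation inequality for random interpolation points.
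3. *Resolution.* For general smooth targets, cutting off the data pushes all remaining knots in one direction. Combined with a dilation identity, this shows that small cells force nearby cells to be small.
4. *General targets.* On a fine mesh, the Möbius symmetry of splines provides a test vector without log-concavity.
5. *Counting.* The flow loses no neuron. The open basins of the minima therefore cover a connected set, so there is only one basin.

## 5 Unfavourable Critical Points

The threshold $m_0$ must depend on $f$: for each $m$, some smooth convex function has two best piecewise linear approximations (Barrow et al., 1978). The cleanup is also needed, since copies of a neuron with opposite signs can form suboptimal local minima (Fukumizu & Amari, 2000; Huang et al., 2026). Finally, the log-concavity assumptions are sharp in the following sense.

**Proposition 5.1.** *Let $E=D$, and let one of $\nu,\rho$ be continuous and positive on $\bar D$, but not log-concave. Then the width $1$ is not benign for some Gaussian activation and some choice $e^{ax}$ of the other density.*

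*Proof.* Let $\sigma(x)=e^{-x^2/\varepsilon^2}$. Eliminating $w$ leaves the loss $\frac12\|f\|^2-\frac12H(b)^2$, with $H(b)=\langle f,\sigma_b\rangle/\|\sigma_b\|>0$. As $\varepsilon\to0$, $\varepsilon^{-3/2}H\to c\,\nu\sqrt\rho$ pointwise on $D$. For suitable $a$ there are $t_1<t_2<t_3$ such that this limit is smaller at $t_2$ than at $t_1$ and $t_3$. For small $\varepsilon$, the minimum of $H$ on $[t_1,t_3]$ is therefore a suboptimal critical point. ∎

## A Proof of the Main Results

Write $r=f-f_\theta$ and $U(t)=\langle r,\sigma_t\rangle$, so that

$$\partial_{w_i}\ell=-U(b_i),\qquad \partial_{b_i}\ell=-w_iU'(b_i).$$

The loss is $C^2$ for biases in $J$. In case (R), the map $f\mapsto(-1)^nf(1-\cdot)$ turns the problem into the one with reflected $\nu$ and $\rho$. We use this symmetry to treat only one end of $D$.

### A.1 Total Positivity

The functions $\sigma_t$, $\dot\sigma_t$ and, unless $k=1$, $\ddot\sigma_t$ for distinct $t\in J$ are linearly independent modulo $\mathbb P$. In case (R), they have different singularities. In case (S), a linear relation extends to $\mathbb R$. Differentiating it $n$ times and taking the Fourier transform gives an exponential polynomial that vanishes near zero, so the relation is trivial.

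A *node list* is a sorted tuple $B=(t_1,\dots,t_j)$ in $J$ in which no value occurs more than twice. Its basis consists of $1,\dots,x^{n-1}$, followed by $\sigma_{t_l}$ for a first occurrence and $\dot\sigma_{t_l}$ for a second one. Let $X_B$ be the span, and let $\Delta_B(x)$ be the determinant of the basis evaluated at $x_1<\dots<x_{n+j}$. For $k=1$ we exclude the null set where some $x_l$ is a node. By the Cauchy–Binet formula, the mixed Gram determinant of two lists of equal length is

$$Z(B,B')=\int_{x_1<\dots<x_{n+j}}\Delta_B(x)\Delta_{B'}(x)\prod_l\rho(x_l)\,dx .$$

**Lemma A.1.**

*(a) $\Delta_B\ge0$. In case (R), $\Delta_B(x)>0$ if $x_l<t_l<x_{l+n}$ for all $l$.*

*(b) $Z(B,B')>0$ if $B$ and $B'$ differ in at most one position.*

*(c) If $B\le B'$ componentwise, then $\Delta_B(x)\Delta_{B'}(y)\le\Delta_B(x\wedge y)\Delta_{B'}(x\vee y)$.*

The proof is in Section B.1.

Let $Q_B$ be the orthogonal projection onto $X_B^\perp$. For a double node $b_i$, let $\Psi_i\in X_B$ be the element of the dual basis that belongs to $\dot\sigma_{b_i}$. Define

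$$K_B(s,t)=\langle Q_B\sigma_s,\sigma_t\rangle,\qquad\psi_i(t)=\langle\Psi_i,\sigma_t\rangle,\qquad T_{ij}=\langle\Psi_i,\Psi_j\rangle .$$

Thus $\psi_i(t)$ is the coefficient of $\dot\sigma_{b_i}$ in the projection of $\sigma_t$ onto $X_B$, and $T_{ij}$ is the coefficient of $\dot\sigma_{b_j}$ in $\Psi_i$.

**Lemma A.2.** *Let $I\subseteq J$ be an open interval that contains no simple node, and call the components of $I\setminus B$ cells. For $s,t,b_i\in I$:*

*(a) $K_B(s,t)\ge0$, strictly if $s$ and $t$ lie in the same cell.*

*(b) $(t-b_i)\psi_i(t)\ge0$, strictly in the two cells next to $b_i$.*

*If all nodes are double, then also:*

*(c) $T_{ij}\ge0$ and $T_{i,i+1}>0$.*

*(d) $\int_y^1(Q_B\sigma_t)\,\Psi_i\,\rho\,dx\ge0$ for all $y\in D$ and $t\in J$.*

*Proof.* By continuity, assume $s,t\notin B$. Write $B+t$ and $B-b_i$ for the insertion and deletion of one entry, and put $B'=B-b_i+t$. Moving a column past a double node preserves the sign of a determinant. Cramer's rule therefore gives

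$$K_B(s,t)=\frac{Z(B+s,B+t)}{Z(B,B)},\quad \psi_i(t)=\operatorname{sign}(t-b_i)\frac{Z(B,B')}{Z(B,B)},\quad T_{ij}=\frac{Z(B-b_i,B-b_j)}{Z(B,B)}.$$

Now (a)–(c) follow from Lemma A.1.

For (d), replace $\rho$ by $(1+\varepsilon1_{x>y})\rho$. By the normal equations, the integral in (d) is the derivative of $\psi_i(t)$ at $\varepsilon=0$. Differentiating $Z$ inserts the nondecreasing factor $N(x)=\#\{l:x_l>y\}$ into its integrand.

We use the four functions theorem (Karlin & Rinott, 1980, Theorem 2.1): if nonnegative functions satisfy $g_1(x)g_2(x')\le g_3(x\vee x')g_4(x\wedge x')$, then $\int g_1\int g_2\le\int g_3\int g_4$ for every $\sigma$-finite product measure. For lists $B_1\le B_2$, Lemma A.1(c) verifies the hypothesis for

$$g_1=N\Delta_B\Delta_{B_1},\quad g_2=\Delta_B\Delta_{B_2},\quad g_3=N\Delta_B\Delta_{B_2},\quad g_4=\Delta_B\Delta_{B_1},$$

extended by zero to unordered tuples. If $t>b_i$, take $(B_1,B_2)=(B,B')$. Then $Z(B,B')/Z(B,B)$ has nonnegative derivative. If $t<b_i$, take $(B',B)$, and the derivative is nonpositive. In both cases the derivative of $\psi_i(t)$ is nonnegative. ∎

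### A.2 Critical Points and Their Hessian

At a cleaned critical point, $r\perp X_B$, where $B$ lists each bias twice. For the flow we also need biases at the ends of $I$.

**Lemma A.3.** *Let $E\subseteq I\subseteq J$, with $I=D$ in case (R). Let $B$ consist of double nodes $b_1<\dots<b_j$ in $I$ and, in case (S), possibly simple nodes at the ends of $I$. Suppose that $f_\theta$ has its biases in $B$ and that $r\perp X_B$. Then:*

*(a) $\int\psi_i\nu=0$ and $b_i\in E$.*

*(b) $U>0$ on $(\bar I\cap J)\setminus B$, $z_i:=U''(b_i)>0$, and $U'\ne0$ at simple nodes.*

*(c) In case (R), $r(1)>0$, $r^{(k)}$ changes sign in every cell, and $\|r^{(l)}\|_\infty\le\|\nu\|_\infty$ for $l\le k$.*

*Proof.* (a) We have $\int\psi_i\nu=\langle f,\Psi_i\rangle=\langle f_\theta,\Psi_i\rangle=0$. If $i$ were the first index with $b_i\ge\sup E$, the cell left of $b_i$ would meet $E$. Lemma A.2(b) would then make this integral negative. The other side is analogous.

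(b) Since $r=Q_Bf$, we have $U(s)=\int K_B(s,t)\nu(t)\,dt$. Every cell meets $E$, so Lemma A.2(a) gives $U>0$. At an end of $I$ that lies in $J\setminus B$, enlarge $I$ slightly.

At a simple node $s$, the function $t\mapsto\partial_sK_B(s,t)$ has one sign on $I$. It equals $\pm Z(B+s,B+t)/Z(B,B)$, which is nonzero in the adjacent cell. Hence $U'(s)\ne0$.

Unless $k=1$, we have $Q_B\sigma_s=\frac12(s-b_i)^2(Q_B\ddot\sigma_{b_i}+o(1))$ with $Q_B\ddot\sigma_{b_i}\ne0$. So $\langle Q_B\ddot\sigma_{b_i},\sigma_t\rangle$ is nonnegative on $I$ and positive for $t\ne b_i$ close to $b_i$. Its integral against $\nu$ is $z_i$. If $k=1$, then on each cell $r$ is convex, nonzero and orthogonal to affine functions. It is therefore positive at the ends of the cell, and $z_i=r(b_i)\rho(b_i)>0$.

(c) We have $U^{(n)}=(-1)^nr\rho$, and $U,\dots,U^{(n-1)}$ vanish at $0$ and $1$. By (b), $U'$ has at least $2j+1$ sign changes. By Rolle's theorem, $r$ has at least $2j+n$, and $r^{(k)}$ has at least $2j+1$. If $r(1)=0$, then $r^{(k)}$ has one more.

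On the other hand, $r^{(k)}$ is nondecreasing on each of the $j+1$ cells, with derivative $\nu$. It thus has at most $2j+1$ sign changes, with equality only if it changes sign in every cell. So $r(1)\ne0$, and $U>0$ forces $r(1)>0$. The bounds follow by integrating from the zeros. ∎

**Lemma A.4.** *At a cleaned critical point, suppose that some $y_i>0$ satisfy $w_iy_i\ge\sum_jT_{ij}z_jy_j$ for all $i$, strictly for at least one $i$. Then all $w_i>0$ and the Hessian is positive definite.*

*Proof.* The weights are positive because $T_{ii}z_i>0$. With $u_i=z_iy_i$,

$$\sum_i\frac{w_i}{z_i}a_i^2-a^\top Ta=\sum_i\frac{w_iy_i-(Tu)_i}{u_i}a_i^2+\frac12\sum_{i,j}T_{ij}u_iu_j\Big(\frac{a_i}{u_i}-\frac{a_j}{u_j}\Big)^2 .$$

By Lemma A.2(c), this is positive for $a\ne0$. Hence $T^{-1}\succ\operatorname{diag}(z_i/w_i)$.

Let $\delta f\in X_B$ be the first variation of the network, and let $a_i=\langle\delta f,\Psi_i\rangle=w_i\,\delta b_i$. The second variation of the loss is

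$$\|\delta f\|^2-\sum_iw_iz_i\,\delta b_i^2\ \ge\ a^\top T^{-1}a-\sum_i\frac{z_i}{w_i}a_i^2 .$$

This is positive if $a\ne0$. If $a=0$, the left side is $\|\delta f\|^2$, which is positive for every nonzero variation. ∎

Integrating Lemma A.2(d) against $\nu$ gives $C_i(y):=\int_y^1r\Psi_i\rho\ge0$ at every cleaned critical point. Since $C_i(0)=C_i(1)=0$, it follows that

$$(r\Psi_i)(0)\le0\le(r\Psi_i)(1). \tag{4}$$

### A.3 Log-Concave Densities

**Proposition A.5.** *If $\rho$ and $\nu$ are log-concave, Lemma A.4 applies to every cleaned critical point, with $y_i=1$.*

*Proof.* Extend $\rho$ by zero, so that $\rho'$ and $\nu'$ are finite measures. The measure $(r\rho)'$ annihilates $\mathbb P$. It integrates $\sigma_{b_j}$ to $U'(b_j)=0$ and $\dot\sigma_{b_j}$ to $z_j$. Hence

$$(Tz)_i=\int\Psi_i\,d(r\rho)'=\langle f',\Psi_i\rangle-\langle f_\theta',\Psi_i\rangle+\int r\Psi_i\,d\rho' .$$

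Here $\langle f',\Psi_i\rangle=\int\psi_i\,d\nu'$ and $\langle f_\theta',\Psi_i\rangle=-w_i$. Let $\lambda=(\log\rho)'$, which is nonincreasing on $D$, and let $a_i$ be the right derivative of $\log\nu$ at $b_i\in E$. Using $\int\psi_i\nu=0$ and Fubini's theorem, we obtain

$$w_i-(Tz)_i=-\int\psi_i\,d(\nu'-a_i\nu)+\int_DC_i\,|d\lambda|+\big[r\Psi_i\rho\big]_0^1 .$$

The measure $\nu'-a_i\nu$ is nonnegative left of $b_i$ and nonpositive right of it. By Lemma A.2(b), $C_i\ge0$ and (4), all three terms are nonnegative.

It remains to show strictness for $i=m$. In case (S), $\psi_m>0$ on $(b_m,\infty)$. The measure $\nu'-a_m\nu$ is nonzero there because $E$ is bounded, so the first term is positive.

In case (R), let $B^-=B-b_m$. Then $\Psi_m$ is a positive multiple of $Q_{B^-}\dot\sigma_{b_m}$, and Lemma A.1(a) gives

$$Z(B^-,B^-)\,(Q_{B^-}\dot\sigma_{b_m})(1)=\int\Delta_B(x,1)\,\Delta_{B^-}(x)\prod_l\rho(x_l)\,dx>0 .$$

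So $r\Psi_m>0$ near $1$. If $\rho(1)>0$, the third term is positive. Otherwise $\lambda\to-\infty$ at $1$, and the second term is positive. ∎

### A.4 General Smooth Targets

In this section we assume the hypotheses of Theorem 3.1. Constants depend only on $f$ and $k$. Let $L=1+\|\nu'/\nu\|_{L_\infty(D)}$, and let $h$ be the largest cell length of a cleaned critical point. We repeatedly use that $(-1)^n\int\sigma_t\varphi^{(n)}=\varphi(t)$ for $\varphi\in H_0^n$.

#### A.4.1 Resolution

**Proposition A.6.** *As $m\to\infty$, $h\to0$ uniformly over the cleaned critical points of width $m$.*

*Proof.* For $k=1$, $\psi_i$ is the cubic Hermite function supported on the two cells next to $b_i$. Let their lengths be $h_i$ and $h_{i+1}$. As in Welper (2024), $\int\psi_i\nu=0$ gives $h_i^2\nu(s)=h_{i+1}^2\nu(s')$ for points $s,s'$ in these cells. Summing logarithms yields $h\le e^L/m$.

Now let $k\ge2$. A *window* is an interval $W=[b_l,b_{l+n}]$. Let $\varepsilon$ be its length, and take a non-knot $a\in D$ with $b_{l+n}<a\le b_l+1/L$.

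*Step 1: Cutting off the data.* Project $f$ in $L_2(0,a)$ onto the splines with double knots at all $b_i<a$. Mark the corresponding objects by a tilde, and let $F_i=\int_0^a\tilde\psi_i\nu$ be the coefficient of $\dot\sigma_{b_i}$ in this projection. We claim that

$$0\le\tilde U\le U\ \text{ on }(0,a),\qquad F_i\le0. \tag{5}$$

Insert simple nodes $d_1>\dots>d_n>a$ into the cell of $a$, in this order. Inserting $d$ changes the current $K$ and $\psi_i$ to

$$K(s,t)-\frac{K(s,d)K(d,t)}{K(d,d)},\qquad\psi_i(t)-\frac{\psi_i(d)K(d,t)}{K(d,d)} .$$

By Lemma A.2, applied to the left of the earlier simple nodes, neither function increases for $s,t,b_i<a$.

Let $d_1,\dots,d_n\to a$. By divided differences, the span of the new functions converges to $1_{x>a}\mathbb P$. The limit space splits at $a$, and $\sigma_t$ is a polynomial on $(a,1)$ for $t<a$. Hence $0\le\tilde K\le K_B$ and $\tilde\psi_i\le\psi_i$ on $(0,a)$. Since $K_B\ge0$, $\psi_i\ge0$ on $(a,1)$ and $\int\psi_i\nu=0$, we obtain (5).

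*Step 2: Bounds on the window.* By Lemma A.3(c), $|U^{(2n-1)}|\le C\varepsilon$ on $W$. Every lower derivative has a zero in $W$ by Rolle's theorem. Thus $0\le\tilde U\le U\le C\varepsilon^{2n}$ on $W$.

For $\varphi\in H_0^n(0,a)$ vanishing at the knots, we have

$$\int\tilde U^{(n)}\varphi^{(n)}=\int\nu\varphi-\sum_iF_i\varphi'(b_i). \tag{6}$$

The sum vanishes for smooth multiples of $\tilde U$. Apply Lemma B.1 to $\varepsilon^{-2n}\tilde U(b_l+\varepsilon\,\cdot)$ with a fixed cutoff function. On the middle third $W'$ of $W$, this gives

$$\|\tilde U^{(j)}\|_{L_2(W')}\le C\varepsilon^{2n-j+1/2},\qquad j\le n. \tag{7}$$

*Step 3: Dilation.* Let $\xi=(a-x)\chi$, where $\chi$ rises smoothly from $0$ to $1$ across $W'$ and $|\chi^{(j)}|\le C\varepsilon^{-j}$. Since $k\ge2$, we have $\tilde U\in H^{n+1}(0,a)$, so $\varphi=\xi\tilde U'$ is admissible in (6). Because $\tilde U\ge0$, we have $\varphi'(b_i)=\xi(b_i)\tilde U''(b_i)\ge0$. Then (5), (6) and integration by parts give

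$$\big(n-\tfrac12\big)\int\xi'\,\tilde r^2+\sum_{j=2}^n\binom nj\int\xi^{(j)}\tilde U^{(n+1-j)}\tilde U^{(n)}\ \ge\ -\int(\xi\nu)'\,\tilde U .$$

By (7), all contributions from $W'$ are $O(\varepsilon^{2n})$. To the right of $W'$ we have $\xi'=-1$ and $(\xi\nu)'\le0$. Therefore $\int_{b_{l+n}}^a\tilde r^2\le C\varepsilon^{2n}$.

On a knot-free interval of length $\delta$, $\tilde r^{(n)}=\nu\ge c$, so $\int\tilde r^2\ge c\,\delta^{2n+1}$. Every knot-free interval in $D\cap[b_{l+n},b_l+1/L]$ thus has length at most $C\varepsilon^{2n/(2n+1)}$. By reflection, the same holds to the left of $W$.

*Step 4: Propagation.* Take any sequence of cleaned critical points with $m\to\infty$. The shortest windows have length $O(1/m)$, and along a subsequence they converge to a point $x_0$. By Step 3, the longest knot-free interval in $D\cap(x_0-1/L,x_0+1/L)$ shrinks to zero. Every point of this set is then itself a limit of shrinking windows. Finitely many repetitions cover $D$, so $h\to0$ along the subsequence. This proves the claim. ∎

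#### A.4.2 The Hessian on Fine Meshes

**Proposition A.7.** *There is $h_0>0$ such that Lemma A.4 applies to every cleaned critical point with $h\le h_0$.*

*Proof.* Define

$$\Lambda_i(g)=\sum_jT_{ij}z_j\,g(b_j)+\big[g\,r\Psi_i\big]_0^1 .$$

By (4), this is a positive functional of $g$.

Suppose that $V\in H^n(D)$ vanishes at the knots, and that $V,\dots,V^{(n-2)}$ vanish at $0$ and $1$. Since $\psi_i^{(n)}=(-1)^n\Psi_i$, integration by parts gives

$$\int V^{(n)}\psi_i^{(n)}=\sum_jT_{ij}V'(b_j)+\big[V^{(n-1)}\psi_i^{(n)}\big]_0^1. \tag{8}$$

For $V=gU'+\tilde gU$ with smooth $g,\tilde g$, the right side is $\Lambda_i(g)$.

*Möbius identity.* Let $q$ be a quadratic polynomial, $\gamma=n+\frac12$, and $V=qU'-(n-\frac12)q'U$. The Leibniz rule gives Bol's identity

$$V^{(2n)}=qU^{(2n+1)}+\gamma q'U^{(2n)}.$$

Insert $(-1)^nU^{(2n)}=\nu-\sum_jw_j\delta_{b_j}$ and test with $\psi_i\in H_0^n$. Since $\psi_i(b_j)=0$ and $\psi_i'(b_j)=\delta_{ij}$, we get

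$$q(b_i)w_i-\Lambda_i(q)=-\int\psi_i\,\nu A_q,\qquad A_q:=q\,\nu'/\nu+\gamma q'. \tag{9}$$

*Test vector.* The function

$$\xi(t)=\nu(t)^{-1/\gamma}\Big(1+\gamma^{-1}\int_t^1s\,\nu(s)^{1/\gamma}ds\Big)$$

is positive and $C^2$, and it satisfies $A_\xi(t)=-t$. We take $y_i=\xi(b_i)$.

Fix $i$ and put $\omega(t)=t-b_i$. Let $q$ be the quadratic Taylor polynomial of $\xi$ at $b_i$, plus $\omega^2/(4\gamma)$. Then $A_q'(b_i)=-\frac12$. By uniform continuity, $q\ge\xi$ and $A_q'\le-\frac14$ within a distance of $b_i$ that depends only on $f$ and $k$. Hence, on all of $D$,

$$\xi\le q+C\omega^{2n+4},\qquad\operatorname{sign}(\omega)\big(A_q-A_q(b_i)\big)\le-\tfrac14|\omega|+C|\omega|^3 .$$

Let $M=\int|\omega\psi_i|\nu>0$. Using (9), $\int\psi_i\nu=0$ and Lemma A.2(b), we find

$$\xi(b_i)w_i-\Lambda_i(\xi)\ge\tfrac14M-C\|\omega^3\psi_i\|_\infty-C\Lambda_i(\omega^{2n+4}). \tag{10}$$

*Error terms.* Put $a_j=\|\omega^{j+2}\psi_i^{(j)}\|_{L_2}$. The right side of (8) vanishes for $V=\omega^{2n+4}\psi_i$, so Lemma B.1 gives $a_j\le Ca_0$ for $j\le n$. The function $\omega^3\psi_i$ vanishes at the ends of every cell, and its derivative has norm at most $Ca_0$. Thus

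$$\|\omega^3\psi_i\|_\infty\le Ch^{1/2}a_0,\qquad a_0^2\le C\|\omega^3\psi_i\|_\infty M,$$

and so $a_0\le Ch^{1/2}M$. Next, (8) with $V=\omega^{2n+4}U'$ and Lemma A.3(c) give

$$\Lambda_i(\omega^{2n+4})\le C\|U\|_{H^{n+1}}\,a_n\le Ca_0 .$$

The right side of (10) is therefore at least $(\frac14-Ch^{1/2})M$. For small $h$, we conclude that $w_iy_i>\Lambda_i(\xi)\ge\sum_jT_{ij}z_jy_j$. ∎

### A.5 The Flow Loses No Neuron

This section uses only the assumptions of the setup. Let $\phi_t=Q_\emptyset\sigma_t$ be $\sigma_t$ minus its projection onto $\mathbb P$. Since $K_\emptyset\ge0$, a network with nonnegative weights satisfies

$$w_i\|\phi_{b_i}\|\le\|f_\theta\|. \tag{11}$$

In case (R), $\sigma_t/\|\sigma_t\|$ tends weakly to zero as $t\to1$, because its support shrinks. Its projection onto $\mathbb P$ then tends to zero, so $\|\phi_t\|/\|\sigma_t\|\to1$. In a bounded sequence of nonnegative networks, the neurons that approach $\partial D$ therefore tend weakly to zero modulo $\mathbb P$. In case (S), (11) bounds the weights for biases in $\bar I$. In both cases, the nonnegative networks with at most $m$ neurons and biases in $\bar I$ form a weakly sequentially closed set.

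**Proposition A.8.** *For initial values as in Theorem 3.3, the flow exists for all times and accumulates at a cleaned critical point of width $m$.*

*Proof.* With $v=\eta U'$, the flow reads $dw_i/d\tau=w_iU(b_i)$ and $db_i/d\tau=v(b_i)$. The loss decreases at the rate

$$\mathcal E=\sum_iw_i\big(U^2+\eta\,U'^2\big)(b_i),$$

so $\mathcal E$ is integrable in time. Since $U$ is bounded, the weights stay positive and finite. On bounded time intervals, $v$ is uniformly Lipschitz on $\bar I$, and it vanishes at both ends. So the biases stay ordered in $I$, and the flow is global.

In case (S), the weights are bounded by (11). Steps 1 and 2 prove the same in case (R).

*Step 1: Weak limits are critical.* Let $r(\tau_l)\rightharpoonup r_*$ with $\tau_l\to\infty$. Pass to a subsequence along which the biases converge and the weights converge in $[0,\infty]$. Choose $\tau_l'\in[\tau_l,\tau_l+1]$ with $\mathcal E(\tau_l')\to0$.

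Both $|d\sqrt{w_i}/d\tau|$ and $\sqrt{w_i}\,|db_i/d\tau|$ are at most $\sqrt{\mathcal E}$. Along $\tau_l'$, the weights thus have the same limits, and so do the biases with nonzero limiting weight. Hence $r_*$ is the residual of a network at whose biases $U$ and $U'$ vanish, and Lemma A.3 applies to it.

The set of all such $r_*$ is weakly compact. By Lemma A.3(c), it is compact in $C(\bar D)$. So $r_*(1)\ge2c$ and $|r_*'|\le C$, with uniform constants. Put $\Gamma=(C+1)/c$.

*Step 2: The weights are bounded.* We claim that $e^{-\Gamma x}r$ is nonincreasing on $[b_i,1]$ whenever $\tau$ is large and $b_i$ is close to $1$.

Otherwise, take counterexamples with $\tau_l\to\infty$ and $b_i\to1$, such that all biases converge and $r\rightharpoonup r_*$. Let $g$ be the sum of the neurons whose biases tend to $1$. On a fixed short interval ending at $1$, the function $r+g-r_*$ lies in $\mathbb P$. It tends to zero weakly, and hence in $C^1$. So $e^{-\Gamma x}(r+g)$ is eventually nonincreasing there. Also, $e^{-\Gamma x}g$ is nondecreasing once its biases exceed $1-k/\Gamma$. This proves the claim.

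Let $\pi_b$ be the probability measure on $(b,1)$ proportional to $e^{\Gamma x}\sigma'(x-b)\rho(x)\,dx$. Let $\mu(b)\in[0,1]$ be the mean of $(x-b)/k$ under $\pi_b$. The functions $e^{-\Gamma x}r$ and $(x-b_i)/k$ are oppositely monotone, so Chebyshev's integral inequality gives

$$U(b_i)\le-\mu(b_i)U'(b_i).$$

Thus, for large times, $\log w_i+\int_0^{b_i}\mu$ does not increase while $b_i$ is close to $1$. The end $0$ is symmetric, and away from the ends (11) applies. Hence the weights are bounded.

*Step 3: A Lyapunov function.* The trajectory now lies in a compact set of states with $w_i\ge0$ and $\alpha\le b_1\le\dots\le b_m\le\beta$. On this set, $r\in C(\bar D)$ and $U\in C^2(\bar I)$ depend continuously on the state. Since $\mathcal E$ is integrable and uniformly continuous in time, it vanishes on the compact set $\Omega$ of accumulation points. Lemma A.3 applies at each point of $\Omega$, with nodes at the positions in $J$ that carry positive weight.

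Let $\zeta(b)=\beta-b$ in case (S), and $\zeta(b)=\int_b^1\sigma'(x-b)\rho\,dx$ in case (R). Put $G_+(b)=-\int_\alpha^b1/\zeta$, and let $G_-$ be its analogue for the left end. Along the flow, define

$$P=\frac d{d\tau}\sum_i\log w_i=\sum_iU(b_i),\qquad S=\frac d{d\tau}\Big(G_-(b_1)+\sum_{i<m}\log(b_{i+1}-b_i)+G_+(b_m)\Big).$$

Both extend continuously to all states. The middle terms of $S$ are divided differences of $v$. The last term is $-v(b_m)/\zeta(b_m)$. At $b_m=\beta$, it equals $r(1)$ in case (R) and $-(\beta-\alpha)U'(\beta)$ in case (S).

On $\Omega$ we have $P\ge0$. Where $P=0$, every $b_i$ is a node or, in case (R), an end of $D$. Hence $v(b_i)=0$ for all $i$, and by Lemma A.3 every term of $S$ is nonnegative. Some term is positive if two biases coincide in $I$, or if a bias lies at an end. In the remaining case, the $b_i$ are $m$ distinct nodes in $I$. Each then carries positive weight, and the state is a cleaned critical point of width $m$.

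Suppose that $\Omega$ contains no such point. By compactness, $P+\varepsilon S>0$ on $\Omega$ for some small $\varepsilon>0$. Then $P+\varepsilon S\ge c$ for all large times. But $P+\varepsilon S$ is the time derivative of a function that is bounded above, which is a contradiction. ∎

### A.6 Proof of Theorems 3.1–3.3

By Propositions A.5–A.7, for the widths in question, every cleaned critical point of width $m$ has positive weights and a positive definite Hessian. Its biases lie in $E\subseteq I$. It is therefore an exponentially stable equilibrium of (3), with an open basin.

*Uniqueness and convergence.* By Proposition A.8, these disjoint basins cover the convex set

$$\{w_i>0,\ \alpha<b_1<\dots<b_m<\beta\}.$$

Since this set is connected, there is exactly one such point $\theta_m$, and it attracts every trajectory. This proves Theorem 3.3.

Let $e_j^+$ be the least error of a nonnegative network with $j$ neurons and biases in $\bar I$. It is attained, by weak closedness. The flow decreases the loss from a dense set of initial values, so $\theta_m$ attains $e_m^+$. Moreover $e_{m-1}^+>e_m^+$. Indeed, at a minimizer of width $m-1$, Lemma A.3 gives $U>0$ somewhere, and a small new neuron there lowers the error.

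*Signed weights.* Let $g=g_+-g_-$ be any cleaned network. Here $g_+$ contains the polynomial and the $j$ neurons with positive weight, and $g_-$ is a nonnegative combination of neurons. In case (S), enlarge $I$ so that it contains all biases of $g$. This does not change $\theta_m$.

For $\varepsilon>0$, minimize

$$\|f+sg_--f_\theta\|^2+\varepsilon s$$

over $s\in[0,1]$ and nonnegative networks with $j$ neurons and biases in $\bar I$. A minimizer exists by weak closedness. Its residual is $Q_B(f+sg_-)$, for a list $B$ with no simple node in $I$. By Lemma A.2(a), this residual has nonnegative inner product with $g_-$. The derivative in $s$ is thus positive, so $s=0$ at the minimizer.

Comparing with $s=1$ and $f_\theta=g_+$, and letting $\varepsilon\to0$, we obtain

$$\|f-g\|\ge e_j^+ .$$

A network with fewer than $m$ positive weights after cleanup therefore has error at least $e_{m-1}^+>e_m^+$. So $\theta_m$ is a global minimizer. Every global minimizer is a cleaned critical point of width $m$, and hence equals $\theta_m$.

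*Multiple knots.* In case (R), a spline with $m$ knots counted with multiplicity is a limit of networks with $m$ neurons. If its error is at most $e_m^+$, these networks eventually have positive weights. By weak closedness, the spline is itself a network, so it equals $f_{\theta_m}$. ∎

## B Technical Supplements

### B.1 Proof of Lemma A.1

(a) In case (R), this is the Schoenberg–Whitney theorem with repeated knots (Karlin, 1968, Chapter 10).

In case (S), first take distinct nodes. If $n\ge1$, subtracting consecutive rows expresses $\Delta_B(x)$ as a positive multiple of an integral over $y_l\in(x_l,x_{l+1})$. The integrand is the corresponding determinant for $\sigma'$ and $n-1$. Induction reduces the claim to the assumption on $\sigma^{(n)}$. For double nodes, replace $t_l$ by $t_l+l\varepsilon$, divide by one factor $\varepsilon$ for each pair, and let $\varepsilon\to0$.

(b) In case (S), both determinants are analytic and not identically zero, so they are positive almost everywhere.

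In case (R), put $t_l=t_l'=0$ for $l\le0$ and $t_l=t_l'=1$ for $l>j$. The intervals

$$\big(\max(t_{l-n},t'_{l-n}),\ \min(t_l,t'_l)\big)$$

are nonempty, because $n\ge2$ and the lists agree in at least one of the two positions. Their endpoints are nondecreasing in $l$. Hence an open set of increasing tuples has each $x_l$ in the $l$-th interval, and both determinants are positive there.

(c) By the limit in (a), it suffices to treat distinct nodes. Convolve $\sigma$ with a narrow Gaussian. The Gaussian kernel is strictly totally positive, and it acts on the monomials by a unit triangular matrix. By the Cauchy–Binet formula, all determinants become smooth and strictly positive. We prove (c) in this situation and then let the width of the Gaussian tend to zero.

Fix two rows $i<l$, and write $[u,u']$ for the determinant with $x_i=u$ and $x_l=u'$. Take $a<a'$ near $x_i$ and $d<d'$ near $x_l$. The Plücker relation gives

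$$[a,d][a',d']-[a,d'][a',d]=[a,a'][d,d']>0,$$

because both factors on the right have sign $(-1)^{l-i-1}$. Thus $\partial_{x_i}\partial_{x_l}\log\Delta\ge0$.

Next, vary one point between nearby values $a<a'$, and one node between nearby values $s<s'$. Displaying only these arguments, the Desnanot–Jacobi identity gives

$$\Delta(a;s)\Delta(a';s')-\Delta(a;s')\Delta(a';s)=\Delta(a,a';s,s')\,\Delta(\emptyset;\emptyset)>0 .$$

Thus $\partial_{x_i}\partial_{t_l}\log\Delta\ge0$ for all $i,l$.

The ordered tuples form a convex set, so both inequalities can be integrated. The first gives $\Delta_B(x)\Delta_B(y)\le\Delta_B(x\wedge y)\Delta_B(x\vee y)$. The second shows that $\Delta_{B'}/\Delta_B$ is no larger at $y$ than at $x\vee y$. Multiplying the two proves (c). ∎

### B.2 A Caccioppoli Inequality

**Lemma B.1.** *Let $u\in H^n(0,1)$ and let $\omega$ be smooth. Assume that $u\in H_0^n(0,1)$ or that $\omega$ has compact support in $(0,1)$. Put*

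$$a_j=\|\omega^{j+2}u^{(j)}\|_{L_2},\qquad R=\int u^{(n)}(\omega^{2n+4}u)^{(n)} .$$

*Then $a_j^2\le C(a_0^2+|R|)$ for $j\le n$, where $C$ depends only on $n$ and $\|\omega\|_{C^n}$.*

*Proof.* The Leibniz rule gives $a_n^2\le|R|+Ca_n\sum_{j<n}a_j$. For $1\le j<n$, integration by parts gives $a_j^2\le a_{j-1}(a_{j+1}+Ca_j)$. By Young's inequality and induction, $a_j\le\varepsilon a_n+C_\varepsilon a_0$ for all $j<n$ and $\varepsilon>0$. Insert this into the first inequality and choose $\varepsilon$ small. ∎
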